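\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tI}{\tilde{\mathcal{I}}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\tW}{\tilde W}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\lt}{\rightsquigarrow}

\title{\bf Linear-Convex Mean Field Games with Controlled Common Noises and Equilibria that Jump}
\author{Claude}
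\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field games in which the players choose their exposure to a Brownian common noise, at a quadratic cost and without a bound. The state equation is linear in the state and the controls, the costs are convex, and the interaction is nonlinear, bounded and Lipschitz. We construct a smooth one-dimensional game that satisfies all the hypotheses of Huang and Tang except their smallness condition. For every initial law near $\delta_0$, it has neither a strong nor a weak equilibrium. Its $N$-player versions have approximate Nash equilibria, and all of them converge in law to one flow of measures, which makes a jump independent of the common noise. We then identify the notion of equilibrium that describes such limits: the stochastic integral of the exposure is replaced by a martingale of an enlarged filtration. If the exposure enters the common volatility through a constant matrix and does not enter the individual volatility, these equilibria exist without any monotonicity or smallness condition. Their laws are exactly the limits of approximate Nash equilibria. Throughout, a player observes only its own initial state, its own noise and the common noise.

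\medskip
\noindent{\bf Keywords } mean field games, common noises, volatility control, weak equilibria, jumps

\noindent{\bf 2020 MR Subject Classification } 91A16, 49N80, 93E20, 60H10, 60G44
\end{abstract}

\section{Introduction}

Mean field games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, are meant to describe the Nash equilibria of symmetric games with many players. When the players share a noise, the distribution of the population stays random in the limit. An equilibrium is called strong if this distribution is adapted to the common noise, and weak if it may use further public randomness.

Strong equilibria are usually obtained from monotonicity. Ahuja \cite{A} and Ahuja, Ren and Yang \cite{ARY} solved linear-convex games with weakly monotone costs. Huang and Tang \cite{HT} let the drift and both volatilities depend on an unbounded control and, nonlinearly, on the conditional distribution. They proved existence and uniqueness when the latter dependence is small compared with the convexity of the running cost. See \cite{BHTY} for further monotonicity conditions and \cite{BH} for rates of convergence under volatility control.

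Without monotonicity, one uses compactness. For uncontrolled volatilities, Carmona, Delarue and Lacker \cite{CDL} proved that weak equilibria exist, and Lacker \cite{L16} showed that they are exactly the limits of approximate Nash equilibria. Controlled volatility was treated by Lacker \cite{L15} without common noise. Barrasso and Touzi \cite{BT} treated it with common noise, in a relaxed sense, for compact action sets and bounded coefficients. For the cooperative problem see \cite{DPT,BoT}. All these results produce continuous flows of measures. They do not cover an unbounded control that enters the common volatility linearly and has a quadratic cost, as in \cite{HT}. This case is critical: a bound on $\E\int|v_t|^2dt$ allows the variance of $\int v_t\,d\tW_t$ to concentrate in an arbitrarily short time.

In this paper we ask what remains of the theory of \cite{HT} when the smallness condition is dropped. It turns out that equilibrium can force this concentration. We work with linear dynamics, convex costs, and an interaction that is bounded and $W_1$-Lipschitz. The exposure $v$ to the common noise costs $\frac12|v|^2$. It enters the common volatility through a constant matrix, may enter the drift, and does not enter the individual volatility. A second control, with a general strongly convex cost, acts on the drift and the individual volatility. The $N$-player game has the information structure of \cite{HT}. We prove the following.

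\begin{enumerate}
\item There is a one-dimensional game with smooth coefficients and cost $\frac12\E[\int v_t^2dt+X_T^2]$ that has no strong and no weak equilibrium, for any square-integrable initial state with $\E|\xi|\le\frac14$. It satisfies hypotheses (H1)--(H6) of \cite{HT}. All its approximate Nash equilibria converge to a flow with a random jump. So no notion of equilibrium with continuous flows can describe its limit (Theorem~\ref{T3}).
\item Replace $\int v\,d\tW$ by a martingale orthogonal to the individual noise, in a possibly larger common filtration. The resulting \emph{martingale equilibria} exist for every game in our class, on every horizon, with no monotonicity and no smallness (Theorem~\ref{T1}).
\item The laws of martingale equilibria are exactly the limits of approximate Nash equilibria. In particular, approximate Nash equilibria with vanishing error exist (Theorem~\ref{T2}).
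\end{enumerate}

The example is tuned to a resonance. It is stable under changes of the initial law, but we do not claim that it is stable under changes of the coefficients. We do not treat non-quadratic exposure costs, or players who observe one another.

The example starts from the known singularity of linear forward-backward equations whose martingale integrand enters the forward volatility \cite{MY}. We modify it so that the interaction is bounded and the only way past the singularity is a jump. Public randomization is also forced in the discrete-time game of Harris, Reny and Robson \cite{HRR}. In \cite{DF}, a random sign selects among several continuous MFG equilibria. Here there is no continuous equilibrium to select.

The general theorems rest on one lemma: best responses commute with limits of filtrations. The notion of limit is that of Hoover and Keisler \cite{HK}, adapted to our setting, and limits are built with Loeb measures \cite{Loeb}. Flows converge in measure in time, as in Meyer and Zheng \cite{MZ}. Additional martingales appear in the weak solutions of backward equations in \cite{BER}, and our way of writing the adjoint equation follows \cite{LLQ}. The form of Theorem~\ref{T2} is modelled on \cite{L16}.

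Section~\ref{S2} formulates the games and the two notions of equilibrium. Section~\ref{S3} gives the assumptions and the maximum principle. Existence is proved in Section~\ref{S4} and the limit theorem in Section~\ref{S5}. The example is in Section~\ref{S6}; its non-existence part can be read directly after Section~\ref{S2}. The proofs of two lemmas are in the Appendix.

\section{Problem Formulation}\label{S2}

\subsection{Notations}

Fix $T>0$. All filtrations satisfy the usual conditions, $\|\cdot\|$ is the $L^2$-norm, and a star denotes an adjoint. Let $\mathcal P_1$ be the space of probability measures on $\R^d$ with a first moment, and let $W_1$ be the Wasserstein distance. Put
\[
\rho=W_1\wedge1,\qquad \lambda(dt)=dt+\delta_T(dt).
\]
Let $\mathbb M$ be the Polish space of $\lambda$-classes of Borel maps $m:[0,T]\to\mathcal P_1$, with the metric $(\int\rho(m_t,m'_t)^2\lambda(dt))^{1/2}$. A \emph{flow} is a progressively measurable $\mathcal P_1$-valued process, regarded as a random element of $\mathbb M$. For two flows on one space, we set
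\[
\dd(m,m')^2=\E\int\rho(m_t,m'_t)^2\lambda(dt).
\]
The $n$-th dyadic grid consists of the points $t_k=kT2^{-n}$, and $[t]_n$ is the largest grid point not exceeding $t$.

\subsection{$N$-player Stochastic Differential Games}

An action is a pair $(a,v)\in\R^l\times\R^{d\times d}$, where $l\ge0$. We call $v$ the \emph{exposure}. Let $\Sigma$ be a constant $d\times d$ matrix, and let
\begin{align*}
b(t,x,a,v,m)&=b_0(t,m)+b_1(t)x+b_2(t)a+b_3(t)v\in\R^d,\\
\sigma(t,x,a,m)&=\sigma_0(t,m)+\sigma_1(t)x+\sigma_2(t)a\in\R^{d\times d},\\
\ts(t,x,m)&=\ts_0(t,m)+\ts_1(t)x\in\R^{d\times d}.
\end{align*}
The coefficients with a nonzero index are linear maps.

Let $\tW,W^1,\dots,W^N$ be independent $d$-dimensional Brownian motions. Let $\xi^1,\dots,\xi^N$ be independent of them and of each other, with a common law $\mu_0$ that has a second moment. A control $u^i=(a^i,v^i)$ of player $i$ is a square-integrable process, progressively measurable for the filtration of $(\xi^i,W^i,\tW)$. With $m^N_t=\frac1N\sum_j\delta_{X^j_t}$ and $X^i_0=\xi^i$, the state and the cost of player $i$ are
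\begin{gather}
dX^i_t=b(t,X^i_t,a^i_t,v^i_t,m^N_t)\,dt+\sigma(t,X^i_t,a^i_t,m^N_t)\,dW^i_t+\big(\ts(t,X^i_t,m^N_t)+\Sigma v^i_t\big)d\tW_t,\label{state}\\
J^i(u^i|(u^j)_{j\ne i})=\E\Big[\int_0^T\big(f(t,X^i_t,a^i_t,m^N_t)+\tfrac12|v^i_t|^2\big)dt+g(X^i_T,m^N_T)\Big].\label{cost}
\end{gather}

\begin{definition}
The controls $(u^i)_{i\le N}$ form an $\epsilon$-Nash equilibrium if $J^i(u^i|(u^j)_{j\ne i})\le J^i(w|(u^j)_{j\ne i})+\epsilon$ for every $i$ and every control $w$ of player $i$.
\end{definition}

\subsection{Formulation of the Problem}

The usual limit problem is the following.

\begin{problem}\label{P1}
Find a filtered space $(\Omega,\mathbb F,\PP)$ with an $\mathbb F$-Brownian motion $(W,\tW)$ and an $\F_0$-measurable $\xi$ of law $\mu_0$, a subfiltration $\mathbb G=(\G_t)$, a $\mathbb G$-flow $m$ and a control $(a,v)$ such that:
\begin{enumerate}
\item[(i)] $\tW$ is $\mathbb G$-adapted, $(\xi,W)$ is independent of $\G_T$, and $\mathbb G$-martingales are $\mathbb F$-martingales;
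\item[(ii)] among square-integrable $\mathbb F$-progressive controls, $(a,v)$ minimizes \eqref{cost} subject to \eqref{state}, with $(\xi,W,m)$ in place of $(\xi^i,W^i,m^N)$;
\item[(iii)] the optimal state satisfies $m_t=\Law(X_t|\G_T)$, $\PP\otimes\lambda$-a.e.
\end{enumerate}
\end{problem}

A solution is a \emph{weak equilibrium}; compare \cite{CDL}. It is \emph{strong} if $\mathbb G$ is the filtration of $\tW$, which is the problem solved in \cite{HT}.

We now enlarge the set of exposures. A \emph{base} $\B=(\Omega^0,\mathbb G,\PP^0,\tW)$ is a filtered probability space with a $\mathbb G$-Brownian motion $\tW$. The $\sigma$-field $\G_0$ need not be trivial. The \emph{Wiener base} is the canonical space of $\tW$ with its own filtration. Let $(\Omega^1,\mathbb F^1,\PP^1)$ be the canonical space of $(\xi,W)$. Given a base, we work on $\Omega^0\times\Omega^1$, with the product measure $\PP$ and the augmented product filtration $\mathbb F$. We write $\E_t=\E[\cdot|\F_t]$.

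For square-integrable progressive $H$, put $\I H=\int_0^TH\,dW$ and $\tI H=\int_0^TH\,d\tW$. For $\eta\in L^2(\F_T;\R^d)$, the processes $\I^*\eta$ and $\tI^*\eta$ are the integrands in the Kunita--Watanabe decomposition of $\eta$. The operator
\[
\Pi\eta=\eta-\E[\eta|\xi]-\I\I^*\eta
\]
is the orthogonal projection onto $\{\eta:\E[\eta|\xi]=0,\ \I^*\eta=0\}$.

Let $\mathbb U$ be the Hilbert space of pairs $u=(a,\eta)$ with $a$ progressive and $\Pi\eta=\eta$, normed by $\|u\|^2=\E\int_0^T|a_t|^2dt+\E|\eta|^2$. Given a $\mathbb G$-flow $m$ and $u\in\mathbb U$, set $v=\tI^*\eta$ and
\begin{gather}
X_t=\xi+\int_0^tb(s,X_s,a_s,v_s,m_s)ds+\int_0^t\sigma(s,X_s,a_s,m_s)dW_s+\int_0^t\ts(s,X_s,m_s)d\tW_s+\Sigma\,\E_t\eta,\label{X}\\
J(u|m)=\E\Big[\int_0^Tf(t,X_t,a_t,m_t)dt+\tfrac12|\eta|^2+g(X_T,m_T)\Big].\notag
\end{gather}
We denote the solution of \eqref{X} by $X^{u,m}$.

\begin{problem}\label{P2}
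Find a base, a flow $m$ on it, and a minimizer $u\in\mathbb U$ of $J(\cdot|m)$ such that $m_t=\Law(X^{u,m}_t|\G_T)$, $\PP\otimes\lambda$-a.e.
\end{problem}

We call a solution a \emph{martingale equilibrium}. Its law is the law of $(m,\tW)$ on $\mathbb M\times C([0,T];\R^d)$. On the Wiener base, martingale representation gives $\eta=\int_0^Tv\,d\tW$. There, $\mathbb U$ is the original set of controls and a martingale equilibrium is a strong equilibrium. On other bases the martingale $\E_t\eta$ may jump, also at time $0$.

\section{Stochastic Maximum Principle}\label{S3}

All data are Borel. Lipschitz continuity in $m$ refers to the bounded metric $\rho$. We assume that the following hold for some $L,C_f>0$, uniformly in $t$.

\medskip
\textbf{(A1)} The coefficients $b_j,\sigma_j,\ts_j,\Sigma$ are bounded by $L$, and $b_0,\sigma_0,\ts_0$ are $L$-Lipschitz in $m$.

\textbf{(A2)} The functions $f$ and $g$ are differentiable in $(x,a)$, and $f_x,f_a,g_x$ are $L$-Lipschitz in $(x,a,m)$. At $(x,a)=(0,0)$, the functions $f,g,f_x,f_a,g_x$ are bounded by $L$ and $L$-Lipschitz in $m$.

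\textbf{(A3)} The function $g$ is convex in $x$, and $f-C_f|a|^2$ is convex in $(x,a)$.
\medskip

Below, $c,C>0$ depend only on $(L,C_f,T,\mu_0)$ and the dimensions. They never depend on the base or the flow.

The homogeneous part of \eqref{X} is the operator
\[
(\mathcal VH)_t=\int_0^tb_1H\,ds+\int_0^t\sigma_1H\,dW+\int_0^t\ts_1H\,d\tW .
\]
Since $\|(\mathcal VH)_t\|^2\le C\int_0^t\|H_s\|^2ds$, we have $\|\mathcal V^j\|^2\le C^j/j!$. So Picard iteration solves \eqref{X}, uniformly over bases, and $\sup_t\|X_t^{u,m}\|\le C(1+\|u\|)$.

For $G\in L^2(\F_T)$ and a square-integrable progressive process $\Psi$, define
\begin{equation}\label{pq}
\Xi=G+\int_0^T\Psi\,ds,\qquad p_t=\E_t\Big[G+\int_t^T\Psi\,ds\Big],\qquad q=\I^*\Xi,\qquad\tilde q=\tI^*\Xi .
\end{equation}
If $Y_t=\int_0^t\beta\,ds+\E_t\zeta$, with $\beta$ progressive and $\beta,\zeta$ square-integrable, Fubini's theorem gives
\begin{equation}\label{dual}
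\E\Big[G\cdot Y_T+\int_0^T\Psi\cdot Y\,dt\Big]=\E\Big[\int_0^Tp\cdot\beta\,dt+\Xi\cdot\zeta\Big].
\end{equation}
The adjoint equation is
\begin{equation}\label{adj}
G=g_x(X_T,m_T),\qquad\Psi=f_x(\cdot,X,a,m)+b_1^*p+\sigma_1^*q+\ts_1^*\tilde q .
\end{equation}
By \eqref{dual} with $G=0$ and $Y=\mathcal VH$, the part of the right side that is linear in $\Psi$ is $\mathcal V^*\Psi$. So Picard iteration also solves \eqref{adj} uniquely, uniformly over bases.

\begin{lemma}\label{smp}
Suppose that (A1)--(A3) hold. On any base and for any flow $m$, the gradient of $J(\cdot|m)$ in $\mathbb U$ is
\begin{equation}\label{grad}
\nabla J(u|m)=\Big(f_a(\cdot,X,a,m)+b_2^*p+\sigma_2^*q,\ \ \eta+\Pi\big[\Sigma^*\Xi+\tI(b_3^*p)\big]\Big).
\end{equation}
It has a unique zero $u^m$, which is the unique minimizer. Moreover, $\|u^m\|\le C$ and, with $X^m=X^{u^m,m}$,
\begin{gather}
J(u|m)\ge J(u^m|m)+c\|u-u^m\|^2,\label{cvx}\\
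\sup_t\|X^m_t\|^2\le C,\qquad\sup_t\|X^m_t-X^{m'}_t\|\le C\dd(m,m'),\qquad\int_0^T\|X^m_t-X^m_{[t]_n}\|^2dt\le C2^{-n}.\label{est}
\end{gather}
\end{lemma}

\begin{proof}
Apply \eqref{dual} to the variation $\delta X$ of the state in a direction $(\delta a,\delta\eta)$. By \eqref{adj}, the terms containing $b_1,\sigma_1,\ts_1$ cancel, and
\[
\E\Big[g_x\cdot\delta X_T+\int_0^Tf_x\cdot\delta X\,dt\Big]=\E\Big[\int_0^T\big((b_2^*p+\sigma_2^*q)\cdot\delta a+b_3^*p\cdot\tI^*\delta\eta\big)dt+\Sigma^*\Xi\cdot\delta\eta\Big].
\]
This proves \eqref{grad}. The state is affine in $u$, so $J(\cdot|m)-c\|\cdot\|^2$ is convex by (A3). By (A1) and (A2), the gradient is $C$-Lipschitz in $(u,m)$ and bounded by $C$ at $u=0$. This gives the unique minimizer, its bound, \eqref{cvx}, and $\|u^m-u^{m'}\|\le C\dd(m,m')$. The first two estimates in \eqref{est} follow. For the third, $X^m$ is the sum of a martingale and the time integral of a process, both of norm at most $C$, and the increments of the martingale are orthogonal.
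\end{proof}

We define the best response map by
\[
\Phi(m)_t=\Law(X^m_t|\G_T).
\]
Martingale equilibria are the fixed points of $\Phi$. By \eqref{grad}, at positive times the jumps of the optimal state satisfy $\Delta X_t=-\Sigma\Sigma^*\Delta p_t$.

\section{Solvability of Problem \ref{P2}}\label{S4}

\begin{theorem}[Existence]\label{T1}
Suppose that (A1)--(A3) hold. Then a martingale equilibrium exists. If $\Sigma=0$, it is a weak equilibrium.
\end{theorem}

We first need to compare random variables on different bases. Fix a free ultrafilter on $\mathbb N$, and let $\lim$ denote the limit along it.

Let $\B^n=(\Omega^n,\mathbb G^n,\PP^n,\tW^n)$ and $\B$ be bases. A \emph{link} assigns to every $A\in\G_T$ a sequence $A^n\in\G^n_T$, in such a way that
\[
\lim\PP^n(A_1^n\cap\dots\cap A_j^n)=\PP^0(A_1\cap\dots\cap A_j)
\]
for all finite families. By inclusion and exclusion, the same then holds for all Boolean combinations.

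Let $(E,d_E)$ be a complete separable metric space. A simple variable $S$, equal to $e_j$ on the cells $A_j$ of a finite partition, has copies $S^n$, equal to $e_j$ on $A^n_j$. This is ambiguous only on a set of vanishing probability, where we use any of the values $e_j$. For square-integrable $E$-valued variables, we write $Z^n\lt Z$ if for each $\epsilon>0$ there is a simple $S$ with
\[
\|d_E(Z,S)\|<\epsilon,\qquad\lim\|d_E(Z^n,S^n)\|<\epsilon .
\]
The following properties are clear for simple variables and extend by approximation.
\begin{enumerate}
\item[(P1)] The relation $\lt$ is preserved by forming pairs and by Lipschitz maps. In a Banach space, $Z^n\lt Z$ implies $1_{A^n}Z^n\lt1_AZ$.
\item[(P2)] If $Z^n\lt Z$, the laws converge along the ultrafilter. If also $Y^n\lt Y$, then $\lim\|d_E(Z^n,Y^n)\|=\|d_E(Z,Y)\|$.
\item[(P3)] If $Z^n_j\lt Z_j$ for each $j$, and $\|d_E(Z,Z_j)\|+\lim_n\|d_E(Z^n,Z^n_j)\|\to0$ as $j\to\infty$, then $Z^n\lt Z$.
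\end{enumerate}

\begin{definition}\label{conv}
The bases $\B^n$ converge to $\B$ if there are a link and $\sigma$-fields $\G_t^\circ$ with $\G_s\subset\G^\circ_t\subset\G_t$ for $s<t$ and $\G_T^\circ=\G_T$, such that for every dyadic $t\in(0,T]$ and every $A\in\G_T$,
\[
\PP^n(A^n|\G^n_t)\lt\PP^0(A|\G^\circ_t),\qquad\tW^n_t\lt\tW_t .
\]
\end{definition}

The next lemma is the key step. It is proved in Appendix~\ref{AppA}.

\begin{lemma}\label{key}
Suppose that (A1)--(A3) hold and that $\B^n$ converge to $\B$. If $m^n$ and $m$ are flows on these bases and $m^n\lt m$, then
\[
(m^n,\Phi(m^n),\tW^n)\lt(m,\Phi(m),\tW)\quad\text{in }\mathbb M\times\mathbb M\times C([0,T];\R^d).
\]
\end{lemma}

Call a complete $\sigma$-field $\HH\subset\G_T$ \emph{closed} if $\tW$ and all $\PP^0(A|\G_t)$, for $A\in\HH$ and $t\le T$, are $\HH$-measurable. The filtration $(\HH\cap\G_t)$ then defines a base $\B_\HH$. On $\HH$-measurable variables it has the same conditional expectations as $\B$.

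\begin{lemma}\label{sub}
If $\HH$ is closed and the flow $m$ is $\HH$-measurable, then $\Phi(m)$ is the same on $\B$ and on $\B_\HH$. In particular, it is $\HH$-measurable.
\end{lemma}

\begin{proof}
The constant sequence $\B$ converges to $\B_\HH$, with the link $A^n=A$. For this link, a constant sequence can converge only to itself. Apply Lemma~\ref{key}.
\end{proof}

We use Loeb's theorem \cite{Loeb} in its ultrapower form; see also \cite{CKT}. Let $\hat\Omega$ be the ultrapower of the Wiener space, and let $[A^n]\subset\hat\Omega$ be the ultraproduct of a sequence of events $A^n$. The theorem gives a complete probability measure on $\hat\Omega$ that assigns to $[A^n]$ the limit of the probabilities of the $A^n$. Moreover, for any $\sigma$-fields $\D^n$ of events, the sets that agree a.s.\ with some $[A^n]$, $A^n\in\D^n$, form a $\sigma$-field. We denote it by $[\D^n]$.

Call a sequence of flows $m^n$ \emph{tame} if it has the following property. For each $\epsilon>0$ there are a dyadic grid, a finite set $F\subset\mathcal P_1$, and adapted $F$-valued step flows $m^{n,\epsilon}$ on that grid, such that $\limsup_n\dd(m^n,m^{n,\epsilon})\le\epsilon$. Every sequence of the form $\Phi(m^n)$ is tame. This follows from the first and third estimates in \eqref{est}, since $\rho\le1$ and the sets $\{\mu:\int|x|^2d\mu\le R\}$ are $W_1$-compact.

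\begin{lemma}\label{loeb}
There is a base $\hat\B$ on $\hat\Omega$ to which the constant sequence of Wiener bases converges, and for which every tame sequence $m^n$ satisfies $m^n\lt m$ for some flow $m$ on $\hat\B$. If $Z^n\lt Z$ and $Z^n$ is $\D^n$-measurable, then $Z$ is $[\D^n]$-measurable.
\end{lemma}

\begin{proof}
Write $\mathbb G^W$ for the Wiener filtration. Put $\G_t^\circ=[\G^W_t]$, $\G_t=\bigcap_{s>t}\G^\circ_s$ for $t<T$, and $\G_T=\G_T^\circ$. Link $A$ to any sequence with $A=[A^n]$ a.s.

Suppose that for each $\epsilon$ there is a finite set $F\subset E$ with $\lim\|d_E(Z^n,F)\|\le\epsilon$. Replace $Z^n$ by a nearest point of $F$. The level sets of these variables define a simple variable on $\hat\Omega$. As $\epsilon\to0$, these simple variables are Cauchy in $L^2$, and their limit $Z$ satisfies $Z^n\lt Z$. Every convergent sequence is of this kind, and limits are unique by (P2). This proves the last assertion.

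The construction applies to the conditional probabilities of $A^n$ given $\G^W_t$. Their limit is $\G_t^\circ$-measurable. Testing it against the sets $[B^n]$, $B^n\in\G_t^W$, identifies it as the conditional probability of $A$ given $\G_t^\circ$.

It also applies to the Brownian path. The limit is a Brownian motion, adapted to $(\G_t^\circ)$, whose increments after $t$ are independent of $\G^\circ_t$. By continuity of paths, it is a $\mathbb G$-Brownian motion.

Finally, it applies to a tame sequence. The limit is a $\dd$-limit of adapted step flows, and hence a flow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
We start on the Wiener base, with the $n$-th dyadic grid. Write $\Delta_k\tW=\tW_{t_k}-\tW_{t_{k-1}}$. Choose a finite-valued Borel map $Q_n$ with $\|\Delta_k\tW-Q_n(\Delta_k\tW)\|\le4^{-n}$. Let $\D^n_k$ be generated by $Q_n(\Delta_j\tW)$, $j\le k$, and let $\D^n=\D^n_{2^n}$.

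Consider the step flows such that $m_{t_k}$ is $\D^n_k$-measurable and $\E\int|x|^2dm_{t_k}\le C$ for all $k$, with the constant of \eqref{est}. They form a compact convex subset of a finite product of spaces of measures. On this set the weak and $W_1$ topologies agree. The map
\[
m\mapsto\big(\Law(X^m_{[t]_n}|\D^n)\big)_{t\le T}
\]
sends the set into itself, because the increments after $t_k$ are independent of $\F_{t_k}$. It is continuous by \eqref{est}. The Schauder--Tychonoff theorem gives a fixed point $m^n$.

By \eqref{est} again, $(m^n)$ is tame. Lemmas~\ref{loeb} and~\ref{key} give a flow $m$ on $\hat\B$ with $m^n\lt m$ and $\Phi(m^n)\lt\Phi(m)$.

We claim that $\HH=[\D^n]$ is closed. Let $t$ be dyadic and $n$ large. Then $\tW_t$ is within $2^{-n}$ of a $\D^n$-measurable variable, so its limit is $\HH$-measurable. For $A^n\in\D^n$, the conditional probability of $A^n$ given $\G_t^W$ is $\D^n$-measurable. Hence the conditional probability of $[A^n]$ given $\G^\circ_t$ is $\HH$-measurable. Decreasing limits in $t$ give the same for every $\G_t$, which proves the claim. The flow $m$ is $\HH$-measurable, and so is $\Phi(m)$ by Lemma~\ref{sub}.

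Let $\ell(\mu)=\int\psi(t)\int\varphi\,d\mu_t\,\lambda(dt)$, with $\psi$ bounded and Borel, and $\varphi$ bounded and Lipschitz. For $A^n\in\D^n$, the fixed point property and \eqref{est} give
\[
\E\big[1_{A^n}\big(\ell(m^n)-\ell(\Phi(m^n))\big)\big]=\E\Big[1_{A^n}\int_0^T\psi(t)\big(\varphi(X^{m^n}_{[t]_n})-\varphi(X^{m^n}_t)\big)dt\Big]\longrightarrow0 .
\]
So the $\HH$-measurable variable $\ell(m)-\ell(\Phi(m))$ has zero integral on every set of $\HH$, and it vanishes. Countably many such $\ell$ separate the points of $\mathbb M$. Thus $m=\Phi(m)$.

If $\Sigma=0$, the state depends on $\eta$ only through $v=\tI^*\eta$. Also $\|\eta\|\ge\|\tI v\|$, with equality only when $\eta=\tI v$. So the minimizer is an ordinary control, and we have a solution of Problem~\ref{P1} on the product space.
\end{proof}

\section{Limits of Approximate Nash Equilibria}\label{S5}

\begin{theorem}\label{T2}
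Suppose that (A1)--(A3) hold.
\begin{enumerate}
\item[(i)] For any sequence of $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$, the laws of $(m^N,\tW)$ on $\mathbb M\times C([0,T];\R^d)$ are relatively compact. Every limit point is the law of a martingale equilibrium.
\item[(ii)] For every martingale equilibrium, there are symmetric $\epsilon_N$-Nash equilibria, with $\epsilon_N\to0$, for which the law of $(m^N,\tW)$ converges to its law.
\end{enumerate}
\end{theorem}

A control of player $i$ is a functional of $(\xi^i,W^i,\tW)$. We identify it with an element of $\mathbb U$ on the Wiener base. Given $u^1,\dots,u^N$ and a flow $\nu$ on that base, put
\[
\bar\nu_t=\frac1N\sum_{i=1}^N\Law(X^{u^i,\nu}_t|\G_T).
\]
The following lemma is proved in Appendix~\ref{AppB}.

\begin{lemma}\label{chaos}
Suppose that (A1)--(A3) hold, and fix $R>0$. For each $N$, let $u^1,\dots,u^N$ have norm at most $R$, and let $\nu^N$ be a flow on the Wiener base. If $\dd(\bar\nu^N,\nu^N)\to0$, then
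\[
\dd(m^N,\nu^N)\to0,\qquad\max_i\sup_{\|w\|\le R}\big|J^i(w|(u^j)_{j\ne i})-J(w|\nu^N)\big|\to0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T2}]
Since $b_0,\sigma_0,\ts_0$ are bounded, a player who uses $w$ has a state of norm at most $C(1+\|w\|)$, whatever the others do. By (A2) and (A3), the cost is at least $c\|w\|^2-C$, while the zero control costs at most $C$. Fix $R$ so that every control of norm greater than $R$ costs at least $1$ more than the zero control, and so that $\|u^m\|\le R$ for all $m$.

(i) For large $N$, all equilibrium controls have norm at most $R$. With these controls fixed, the map $\nu\mapsto\bar\nu$ satisfies
\[
\E\rho(\bar\nu_t,\bar\nu'_t)^2\le C\int_0^t\E\rho(\nu_s,\nu'_s)^2ds .
\]
So it has a fixed point $\nu^N$. Compare $u^i$ with the deviation $u^{\nu^N}$. Lemma~\ref{chaos} and the Nash property give
\[
\max_iJ(u^i|\nu^N)\le J(u^{\nu^N}|\nu^N)+o(1).
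\]
By \eqref{cvx}, $\max_i\|u^i-u^{\nu^N}\|\to0$. Therefore
\[
\dd(\nu^N,\Phi(\nu^N))=\dd(\bar\nu^N,\Phi(\nu^N))\to0,
\]
and in particular $(\nu^N)$ is tame.

Take any subsequence and relabel it. By Lemmas~\ref{loeb} and~\ref{key},
\[
(\nu^N,\Phi(\nu^N),\tW)\lt(m,\Phi(m),\tW)
\]
for a flow $m$ on $\hat\B$. By (P2), $m=\Phi(m)$, and the laws of $(\nu^N,\tW)$ converge to that of $(m,\tW)$ along the ultrafilter. They then converge along a further subsequence. Since $\dd(m^N,\nu^N)\to0$, assertion (i) follows.

(ii) Let $m=\Phi(m)$ on a base $\B$. Start from the $\sigma$-field generated by $(m,\tW)$. Adjoin the conditional probabilities, at dyadic times, of a countable generating algebra, and repeat this countably many times. By right-continuity, the completion of the resulting $\sigma$-field is closed. By Lemma~\ref{sub}, we may therefore assume that $\G_T$, and hence each $\G_t$, is countably generated up to null sets.

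Fix $n$. For $1\le k\le2^n$, let the real variable $Z_k$ generate $\G_{t_k}$ up to null sets. Denote the Brownian motion of the Wiener base by $\tW'$. Let $U_k$ be a uniform variable computed from its bridge on $[t_{k-1},t_k]$. The variables $U_k$ and $\Delta_k\tW'$ are all independent. On $\B$, the increment $\Delta_k\tW$ is independent of $(Z_j,\Delta_j\tW)_{j<k}$. A regular conditional law can be realized as a Borel function of the conditioning variable and an independent uniform variable \cite[Theorem 6.10]{K}. So we can define successively
\[
Z'_k=F_k\big((Z'_j,\Delta_j\tW')_{j<k},\Delta_k\tW',U_k\big)
\]
in such a way that $(Z'_k,\Delta_k\tW')_k$ and $(Z_k,\Delta_k\tW)_k$ have the same law.

Every $\G_T$-measurable variable is a Borel function of $Z_{2^n}$. Let $j_n$ send it to the same function of $Z'_{2^n}$. This map preserves joint laws and sends $\tW_{t_k}$ to $\tW'_{t_k}$. For $k\ge1$, the conditional law of $Z'_{2^n}$ given $\G^W_{t_k}$ depends only on $(Z'_j,\Delta_j\tW')_{j\le k}$. Hence $j_n$ commutes with conditional expectation at $t_k$. Thus the Wiener bases converge to $\B$, with the link $1_{A^n}=j_n1_A$ and $\G_t^\circ=\G_t$. Moreover, $j_nZ\lt Z$ for every square-integrable $Z$.

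Put $\nu^n_t=\delta_0$ for $t<t_1$, and $\nu^n_t=j_n\Law(X^m_{[t]_n}|\G_T)$ for $t\ge t_1$. This is a flow on the Wiener base, and $\nu^n\lt m$ by \eqref{est} and (P3). Lemma~\ref{key} and (P2) show that
\[
\dd(\nu^n,\Phi(\nu^n))\to0,\qquad\Law(\nu^n,\tW')\to\Law(m,\tW).
\]
These limits hold along every free ultrafilter, and so in the ordinary sense.

In the $N$-player game, let every player use $u^{\nu^N}$. Then $\bar\nu^N=\Phi(\nu^N)$, and Lemma~\ref{chaos} applies. It gives the convergence in law. It also shows that a deviation of norm at most $R$ gains at most $o(1)$. A deviation of larger norm is worse than the zero control.
\end{proof}

\begin{remark}
The class of martingales cannot be narrowed to a few special types. Let $d=1$, $l=0$, $\xi=0$, $dX=v\,d\tW$, $f=0$ and $g(x,m)=-x\chi(\int y\,m(dy))$. Here $\chi$ is bounded, Lipschitz, and equal to the identity on $[-1,1]$. Let $Y$ be a centered $[-1,1]$-valued martingale on any base. The best response to $m_t=\delta_{Y_t}$ is $\eta=\Pi\chi(Y_T)=Y_T$. So every such $Y$ gives a martingale equilibrium of this one game, and hence a limit of approximate Nash equilibria.
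\end{remark}

\section{Unsolvability of Problem \ref{P1}: A Forced Jump}\label{S6}

In this section $d=1$, $l=0$ and $T=3$. Fix smooth functions on $\R$ as follows.
\begin{itemize}
\item $\chi$ is odd, nondecreasing, $1$-Lipschitz, bounded by $2$, and constant near $\pm\infty$. It satisfies $\chi(y)=y$ for $|y|\le1$ and $|\chi(y)|<|y|$ for $|y|>1$.
\item $\theta$ is positive on $(-1,1)$ and zero elsewhere.
\item $\zeta$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and $\zeta'>0$ on $(0,1)$.
\item $\psi$ has compact support and equals $-\log$ on $[e^{-5},e^4]$.
\end{itemize}
Put
\[
K(t)=1-\zeta(|t-1|)^2,\qquad\kappa=-K',\qquad\gamma(t)=\zeta(t-1)\zeta(2-t),\qquad c_0=1+2\sup|\kappa| .
\]
The functions $K,\kappa,\gamma$ are smooth. We have $K(1)=1$ and $K(0)=K(2)=0$. The function $\kappa$ is negative on $(0,1)$, positive on $(1,2)$, and zero on $[2,3]$. Since $\zeta(r)\le Cr$ for $r\ge0$,
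\begin{equation}\label{div}
\int_1^{1+\delta}\Big(\frac{\gamma(t)}{1-K(t)}\Big)^2dt=\infty\qquad\text{for every }\delta\in(0,1].
\end{equation}
For $m\in\mathcal P_1$, write $\bar m=\int x\,m(dx)$ and $\Gamma(m)=\iint\cos(x-y)\,m(dx)m(dy)$. The game is
\begin{equation}\label{ex}
\begin{gathered}
dX_t=b_0(t,m_t)\,dt+\sigma_0(t,m_t)\,dW_t+\big(\ts_0(t,m_t)+v_t\big)d\tW_t,\qquad J=\frac12\E\Big[\int_0^3v_t^2dt+X_3^2\Big],\\
b_0=-2\zeta'(t-2)\,\psi\big(e^{c_0t}\Gamma(m)\big),\qquad\sigma_0=\sqrt{c_0+\kappa(t)\chi(\bar m)},\qquad\ts_0=2\gamma(t)\theta(\bar m).
\end{gathered}
\end{equation}
The coefficients are smooth functions of $(t,\bar m,\Gamma(m))$. They are bounded and $W_1$-Lipschitz, and $\sigma_0\ge1$. So (A1)--(A3) hold. Hypotheses (H1)--(H6) of \cite{HT} ask for linear dynamics, growth and Lipschitz bounds, convexity, and weak monotonicity of the costs. They hold too, because $W_1\le W_2$ and the costs are convex quadratics independent of $m$.

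Up to time $2$, the spread of the population records the history of its mean. After time $2$, the drift reads this record. The players hedge against that drift, and their hedge in turn moves the mean.

\begin{theorem}\label{T3}
Consider the game \eqref{ex}, with any square-integrable initial state such that $\E|\xi|\le\frac14$. Put $y_0=\E\xi$.
\begin{enumerate}
\item[(i)] There is no weak equilibrium, and in particular no strong one.
\item[(ii)] The martingale equilibrium is unique in law. Its flow is a deterministic function of a random sign $\varepsilon\in\{-1,1\}$, which has mean $y_0$ and is independent of $\tW$. The right-continuous version of the flow satisfies
\[
\bar m_t=y_0\quad(0\le t<1),\qquad\bar m_t=\varepsilon\quad(1\le t\le2).
\]
\item[(iii)] There are $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$. For every such sequence, $(m^N,\tW)$ converges in law to the equilibrium in (ii).
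\end{enumerate}
\end{theorem}

\begin{proof}
We treat weak and martingale equilibria together. In this proof, $\E_t$ is conditional expectation given $\G_t$. Define an orthogonal projection $P$ on $L^2(\G_T)$ as follows. For a weak equilibrium, $P$ projects onto the stochastic integrals with respect to $\tW$. For a martingale equilibrium, $PZ=Z-\E Z$. In both cases $P$ annihilates constants, fixes the integrals with respect to $\tW$, and commutes with every $\E_t$.

\medskip
\emph{Step 1: a closed equation for the mean.}
In the weak case, write $\eta=\int_0^3v\,d\tW$. Put $D=\int_0^3b_0\,dt+\int_0^3\ts_0\,d\tW$, which is $\G_T$-measurable. Every admissible $\eta$ is orthogonal to $\xi+\int_0^3\sigma_0\,dW$. Up to a constant, the cost is therefore $\frac12\|\eta\|^2+\frac12\|\eta+D\|^2$. Its minimizer is
\[
\eta=-\tfrac12PD .
\]
In the martingale case we used $\Pi D=D-\E D$. In the weak case we used condition (i) of Problem~\ref{P1}, by which $D$ has the same Kunita--Watanabe decomposition in $\mathbb G$ and in $\mathbb F$.

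Thus $X_t-\xi-\int_0^t\sigma_0\,dW$ is $\mathbb G$-adapted. It follows that $m_t$ is a translate of the convolution of $\mu_0$ with a centered Gaussian law of variance
\[
V_t=c_0t+\int_0^t\kappa(s)\chi(\bar m_s)\,ds .
\]
So $\Gamma(m_t)=\Gamma(\mu_0)e^{-V_t}$, and $1\ge\Gamma(\mu_0)\ge1-2\E|\xi|\ge\frac12$. Let $R=\int_0^2\kappa\,\chi(\bar m_s)ds$. Then $|R|\le4$, and $V_t=c_0t+R$ for $t\ge2$. By the choice of $\psi$,
\[
\int_0^3b_0\,dt=-2R+2\log\Gamma(\mu_0).
\]
Let $Y_t=y_0+\int_0^t\ts_0\,d\tW+\E_t\eta$. This is a right-continuous square-integrable martingale with mean $y_0$, and $\bar m_t=Y_t$ for a.e.\ $t\le2$. \emph{In the weak case, $Y$ is continuous.} Substituting the value of $\eta$, we get
\begin{equation}\label{Y}
Y_t=y_0+\int_0^t\gamma\,\theta(Y_s)\,d\tW_s+P\,\E_t\int_0^2\kappa\,\chi(Y_s)\,ds,\qquad0\le t\le2 .
\end{equation}

\emph{Step 2: the equation after time $1$.}
We claim that on $(1,2]$,
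\begin{equation}\label{sde}
dY_t=\frac{\gamma(t)}{1-K(t)}\,\theta(Y_t)\,d\tW_t .
\end{equation}
For $1<s\le r\le2$, equation \eqref{Y} gives
\begin{equation}\label{inc}
Y_r-Y_s=\int_s^r\gamma\,\theta(Y_t)\,d\tW_t+P(\E_r-\E_s)\int_s^2\kappa\,\chi(Y_t)\,dt .
\end{equation}
Let $\hat Y$ solve \eqref{sde} on $[s,2]$ with $\hat Y_s=Y_s$. The coefficient is Lipschitz on this interval. So $\hat Y$ is constant if $|Y_s|\ge1$, and it stays in $(-1,1)$ otherwise. In either case $\hat Y-\chi(\hat Y)$ is constant in time, and $\chi(\hat Y)$ is a martingale. Integration by parts gives
\[
\int_s^2\kappa\,\chi(\hat Y_t)\,dt=K(s)\chi(Y_s)+\int_s^2K\,d\hat Y .
\]
Since $(1-K)\,d\hat Y=\gamma\theta(\hat Y)\,d\tW$, the process $\hat Y$ also satisfies \eqref{inc}.

Suppose that $Y$ solves \eqref{sde} on $[r,2]$, which is trivially true for $r=2$. Then $\chi(Y)$ is a martingale on $[r,2]$. So, for $Y$ and likewise for $\hat Y$, the last term of \eqref{inc} equals
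\[
P(1-\E_s)\Big[\int_s^r\kappa\,\chi(Y_t)\,dt+K(r)\chi(Y_r)\Big].
\]
The difference $\Delta=Y-\hat Y$ is a martingale, so $\|\Delta_t\|\le\|\Delta_r\|$ on $[s,r]$. The operator $P(1-\E_s)$ is a contraction and $\chi$ is $1$-Lipschitz. Also $\kappa\ge0$ on $[s,r]$, and $\int_s^r\kappa\,dt+K(r)=K(s)$. Hence
\[
\|\Delta_r\|\le\big(\sup|\theta'|\sqrt{r-s}+K(s)\big)\|\Delta_r\| .
\]
Fix $s_0\in(1,2)$. For $s\ge s_0$ we have $K(s)\le K(s_0)<1$. So $\Delta=0$ on $[s,r]$ whenever $r-s$ is below a positive number depending only on $s_0$. Finitely many backward steps prove \eqref{sde} on $[s_0,2]$, and the claim follows.

By \eqref{sde} and It\^o's isometry,
\[
\int_1^2\Big(\frac{\gamma(t)}{1-K(t)}\Big)^2\E[\theta(Y_t)^2]\,dt\le\E[Y_2^2]<\infty .
\]
As $t\downarrow1$, $\E[\theta(Y_t)^2]$ tends to $\E[\theta(Y_1)^2]$. By \eqref{div}, this limit is zero. Therefore
\begin{equation}\label{out}
|Y_1|\ge1\quad\text{a.s.}
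\end{equation}
By right-continuity, $Y-\chi(Y)$ is constant on $[1,2]$, so $\chi(Y)$ is a martingale there.

\medskip
\emph{Step 3: the equation before time $1$.}
Since $\gamma=0$ on $[0,1]$ and $\int_1^2\kappa\,dt=1$, equation \eqref{Y} at $t=1$ reads
\[
Y_1-y_0=P\Big[\int_0^1\kappa\,\chi(Y_t)\,dt+\chi(Y_1)\Big].
\]
Take the inner product with $Y_1-y_0$, which is centered and lies in the range of $P$. The martingale property gives
\[
\E\big[(Y_1-y_0)(Y_1-\chi(Y_1))\big]=\int_0^1\kappa(t)\,\E\big[(Y_t-y_0)(\chi(Y_t)-y_0)\big]dt .
\]
Recall that $|y_0|<1$. The variable on the left is nonnegative, and positive when $|Y_1|>1$. The variable on the right is positive unless $Y_t=y_0$, while $\kappa<0$ on $(0,1)$. So both sides vanish. Together with \eqref{out} and right-continuity, this yields
\begin{equation}\label{jump}
Y_t=y_0\quad(t<1),\qquad|Y_1|=1 .
\end{equation}

\emph{Step 4: conclusion.}
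A continuous process cannot satisfy \eqref{jump}. This proves (i).

For a martingale equilibrium, put $\varepsilon=Y_1$. Since $Y-\chi(Y)=0$ on $[1,2]$, the martingale $Y$ stays in $[-1,1]$ there. It starts at an endpoint, so it is constant.

By \eqref{jump}, $\E[\varepsilon|\G_{1-}]=y_0$. As $\varepsilon$ takes two values, it is independent of $\G_{1-}$, and hence of $(\tW_t)_{t\le1}$. The later increments of $\tW$ are independent of $\G_1$. So $\varepsilon$ is independent of $\tW$.

The quantities $V$, $R$, $b_0(t,m_t)$ and $\eta=\varepsilon-y_0$ of Step~1 are now determined by $\varepsilon$, and so is the whole flow. Existence follows from Theorem~\ref{T1}. This proves (ii), and (iii) follows from (ii) and Theorem~\ref{T2}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{key}}\label{AppA}

We regard a square-integrable variable on the product space as a variable on the base with values in $L^2(\PP^1)$. Likewise, a process is a variable with values in $L^2(\PP^1\otimes\lambda)$. Integrands are given the value $0$ at $T$. These separable Hilbert spaces do not depend on the base.

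Call an operation, defined on every base, \emph{stable} if it preserves $\lt$. Compositions of stable operations are stable. By (P3), so are limits of stable operations, if the convergence is uniform over bases on bounded sets of inputs.

By (P1), any Lipschitz map applied for each fixed $\omega^0$ is stable. This covers time integration, evaluation at $T$, multiplication by the linear coefficients, and substitution into $b_0,\sigma_0,\ts_0,f_x,f_a,g_x$. It also covers the map $X\mapsto(\Law(X_t|\G_T))_t$.

For a linear operation that is bounded uniformly over bases, (P2) and (P3) show that it suffices to check one approximating sequence for each element of a total set.

\medskip
\emph{Step 1: paths.}
Polygonal interpolation and (P3) give $\tW^n\lt\tW$ in $C([0,T];\R^d)$.

Next, let $M_t=\PP^0(A|\G_t)$ and $M^n_t=\PP^n(A^n|\G_t^n)$. For $t\in[t_k,t_{k+1})$ on the $j$-th grid,
\[
\|M_t-\PP^0(A|\G^\circ_{t_{k+1}})\|\le\|M_{t_{k+1}}-M_{t_k}\| .
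\]
The squares of the right sides sum to at most $1$. So $M$ is within $(T2^{-j})^{1/2}$ of the corresponding step process, and the same holds for $M^n$. Definition~\ref{conv} and (P3) give
\begin{equation}\label{mart}
M^n\lt M\quad\text{in }L^2(\lambda).
\end{equation}

\emph{Step 2: projections.}
Let $(\mathcal EH)_t=\E_tH_t$ be the optional projection. For $H=1_Ah$, with $h$ a bounded process on $\Omega^1$, we have $(\mathcal EH)_t=M_t\,\E[h_t|\F_t^1]$. By \eqref{mart}, $\mathcal E$ is stable.

Let $\eta=1_Ah$, where $h=\E[h|\xi]+\int_0^Tk\,dW$ is a variable on $\Omega^1$. Then
\[
\E[\eta|\xi]=\PP^0(A)\E[h|\xi],\qquad\I^*\eta=Mk .
\]
Since $0\le M,M^n\le1$, we may approximate $k$ by bounded processes and use \eqref{mart}. So $\E[\cdot|\xi]$ and $\I^*$ are stable.

\medskip
\emph{Step 3: stochastic integrals.}
Consider the integrands $1_Ah1_{(s,t]}$, where $A\in\G_r$ for some $r<s$, and $h$ is bounded and $\F^1_s$-measurable. They form a total set. By \eqref{mart},
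\[
\lim\int_r^s\|M^n_\tau-1_{A^n}\|^2d\tau=0 .
\]
The integrand is nonincreasing in $\tau$, so $\lim\|M^n_s-1_{A^n}\|=0$. We may thus replace $A^n$ by $\{M^n_s>\frac12\}\in\G^n_s$, which does not change the relation $\lt$. The two integrals are then $1_{A^n}h(W_t-W_s)$ and $1_{A^n}h(\tW^n_t-\tW^n_s)$. They converge by (P1). So $\I$ and $\tI$ are stable, and hence so is $\Pi$.

\medskip
\emph{Step 4: brackets with the common noise.}
The operator $\tI^*$ need not be stable, because integrands may oscillate. We need it only in the form
\[
(\mathcal C_\phi\eta)_t=\int_0^t\phi(s)v_s\,ds,\qquad v=\tI^*\eta,
\]
where $\phi$ is bounded and deterministic. Extend $v$ by zero after $T$, and put
\[
w^\delta_s=\frac1\delta\int_s^{s+\delta}v_r\,dr,\qquad v_s^\delta=\E_sw_s^\delta=\frac1\delta\E_s\big[\eta\,(\tW_{(s+\delta)\wedge T}-\tW_s)^\top\big].
\]
The map $\eta\mapsto v^\delta$ is a contraction. It is stable, as one checks on $\eta=1_Ah$ with $h$ bounded, using Steps 1 and 2.

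The variables $w^\delta_s-v^\delta_s$ are uncorrelated at times more than $\delta$ apart. Therefore
\[
\Big\|\int_0^t\phi\,(w^\delta-v^\delta)\,ds\Big\|^2\le2\delta\sup|\phi|^2\|\eta\|^2 .
\]
Put $\phi_t=\phi1_{[0,t]}$ and $\phi_{t,\delta}(r)=\delta^{-1}\int_{r-\delta}^r\phi_t(s)ds$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
\Big\|\int_0^t\phi\,(w^\delta-v)\,ds\Big\|\le\|\phi_{t,\delta}-\phi_t\|_{L^2(0,T)}\|\eta\| .
\]
The factor on the right is bounded, and tends to $0$ for each $t$. So the stable operators $\eta\mapsto\int_0^\cdot\phi v^\delta ds$ converge to $\mathcal C_\phi$ in norm, uniformly over bases. Thus $\mathcal C_\phi$ is stable.

\medskip
\emph{Step 5: the best response.}
Equation \eqref{X} can be written as
\[
X=\xi+\int_0^\cdot(b_0+b_1X+b_2a)\,ds+\mathcal C_{b_3}\eta+\mathcal E\big[\I(\sigma_0+\sigma_1X+\sigma_2a)+\tI(\ts_0+\ts_1X)+\Sigma\eta\big].
\]
Each Picard iterate is a stable function of $(u,m)$. Hence so is $X^{u,m}$.

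In terms of $\Lambda=\int_0^\cdot\Psi\,ds$, equations \eqref{pq} and \eqref{adj} read
\[
\Xi=G+\Lambda_T,\qquad p=\mathcal E(\Xi-\Lambda),\qquad\Lambda=\int_0^\cdot\big(f_x+b_1^*p+\sigma_1^*\I^*\Xi\big)ds+\mathcal C_{\ts_1^*}\Xi .
\]
Again each Picard iterate is stable. So $\Lambda,\Xi,p,q$ are stable functions of $(u,m)$, and by \eqref{grad} so is $\nabla J(u|m)$.

The gradient is strongly monotone and Lipschitz in $u$, with constants independent of the base and of $m$. For a fixed small $\tau>0$, the map $u\mapsto u-\tau\nabla J(u|m)$ is therefore a contraction with a uniform constant. Its iterates from $0$ are stable functions of $m$, and they converge uniformly to $u^m$. So $m\mapsto u^m$, $m\mapsto X^m$ and $\Phi$ are stable. \qed

\section{Proof of Lemma~\ref{chaos}}\label{AppB}

There are constants $\delta_N\to0$, depending only on $d$, such that all independent square-integrable $Y_1,\dots,Y_N$ satisfy
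\begin{equation}\label{lln}
\E\,W_1\Big(\frac1N\sum_i\delta_{Y_i},\frac1N\sum_i\Law(Y_i)\Big)^2\le\delta_N\,\frac1N\sum_i\E|Y_i|^2 .
\end{equation}
Indeed, by scaling we may assume that the last average is $1$. Choose a finite-valued Borel map $\pi$ with $|y-\pi(y)|\le\epsilon+|y|1_{\{|y|>1/\epsilon\}}$. Replacing $Y_i$ by $\pi(Y_i)$ changes each of the two measures by at most $2\epsilon+N^{-1/2}$, in the $L^2$-norm of $W_1$. For the variables $\pi(Y_i)$, the left side of \eqref{lln} is at most $C_\epsilon/N$. Let $N\to\infty$ and then $\epsilon\to0$.

Write $\nu=\nu^N$. Let $\bar X^i$ solve \eqref{state} with $\nu$ in place of $m^N$. Given $\tW$, the $\bar X^i$ are independent, and the average of their conditional laws is $\bar\nu$. The controls cancel in $X^i-\bar X^i$. So, with $e(t)=\E\rho(m^N_t,\nu_t)^2$,
\begin{equation}\label{coup}
\E|X^i_t-\bar X^i_t|^2\le C\int_0^te(s)\,ds .
\end{equation}
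Compare $m^N_t$ first with the empirical measure of the $\bar X^i_t$, then with $\bar\nu_t$, and then with $\nu_t$. Using \eqref{lln} conditionally on $\tW$, we obtain
\[
e(t)\le C\int_0^te(s)\,ds+C_R\delta_N+3\,\E\rho(\bar\nu_t,\nu_t)^2 ,
\]
where $C_R$ also depends on $R$. Gronwall's inequality gives
\begin{equation}\label{fin}
\dd(m^N,\nu)^2\le C_R\big(\delta_N+\dd(\bar\nu,\nu)^2\big).
\end{equation}
This is the first assertion.

By (A2),
\[
|f(t,x,a,m)-f(t,x',a,m')|\le C(1+|x|+|x'|+|a|)\big(|x-x'|+\rho(m,m')\big),
\]
and similarly for $g$. With \eqref{coup} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{fin2}
\big|J^i(u^i|(u^j)_{j\ne i})-J(u^i|\nu)\big|\le C_R\,\dd(m^N,\nu).
\end{equation}
Replacing one control by another of norm at most $R$ changes $\bar\nu$ by at most $C_R/N$ in the distance $\dd$. The second assertion follows by applying \eqref{fin} and \eqref{fin2} to the modified controls. \qed

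\end{document}
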